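# Universal Imitators Stop or Agree on Average

Claude

*Autonomous unpublished manuscript*

A universal imitator samples its actions from a Solomonoff mixture that is updated only on what others write. Ortega showed that it learns to imitate any computable world. If the world is a second universal imitator, neither side's behavior need be among the other's hypotheses. We study this case with an independent random gate, one symbol per round, and hypotheses that can read who wrote earlier symbols. Almost surely, either the interaction stops because a sampled program gives no output, or the time-averaged distance between the two action distributions tends to zero. Infinite runs have positive probability.

This follows from a general theorem. Let finitely many agents hold lower-semicomputable universal beliefs, and let each act by a computable smooth function of its one-step forecast. Then, almost surely, their average prediction error vanishes whenever the average missing mass of their semimeasures does. No oracle or grain of truth is assumed. Under the same condition, myopic softmax players in any finite game with computable payoffs approach the set of logit equilibria in average distance.

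Keywords: Solomonoff induction, universal imitation, interventions, grain of truth, learning in games.

## 1. Introduction

Ortega [17] describes an agent and a world that write into one stream, with a gate deciding whose turn it is. Each side regards its own outputs as interventions and the other's as evidence. The definition allows both sides to be Bayesian mixtures. The imitation guarantee, however, requires the world to be a single computable measure. It leaves open what happens when the party being imitated is itself a universal imitator.

**The obstacle.** The usual convergence proof for a Bayesian predictor starts from positive prior weight on the truth. Here that starting point is missing. The forecasts of a universal mixture are ratios of lower-semicomputable numbers, and an agent acting on them need not belong to the class over which the mixture is taken. This is the grain-of-truth problem [11]. Its established solution for universal agents enlarges the class by giving every program a reflective oracle [13, 20]. We keep the ordinary class and ask whether the agents learn each other anyway.

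**Missing mass.** A universal mixture assigns some probability to programs that produce no next symbol. In Ortega's model this is the probability that the interaction stops. We show that, for agents who respond smoothly to one-step forecasts, it is the only obstruction to mutual prediction on average. Persistent error forces persistent missing mass.

The intervention rule is essential to the proof. An agent's actions reveal information about the uncomputable numbers that determine everyone's beliefs. Its hypotheses read those actions without being scored on them. We turn this free information into an advantage that a universal mixture cannot concede indefinitely.

**Contributions.**

- **Error is controlled by missing mass.** For finitely many universal agents with smooth one-step responses and an independent gate, the long-run average squared prediction error is almost surely at most $\delta$ plus $C_\delta$ times the average missing mass, for every $\delta>0$ (Theorem 10).
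- **Mutual imitation.** With one symbol per round and hypotheses that see past authorship, two universal imitators almost surely stop or agree on average. They may use different universal machines (Corollary 11).
- **General-sum games.** Myopic softmax players approach the set of logit equilibria on average, on almost every run with vanishing average missing mass. For mixtures over one-step rules, such runs have positive probability (Corollary 12).

## 2. Setup and Universal Beliefs

We write $\|\cdot\|$ for the $\ell^1$ norm and $h_t$ for the length-$t$ prefix of $h$. Inequalities between vectors are coordinatewise, and logarithms are natural.

**Rounds.** There are $n$ agents and a finite alphabet $\Sigma$. In each round the gate draws a set $\gamma\subseteq\{1,\dots,n\}$ of writers, independently of the past, from a fixed distribution $\Gamma$ with rational probabilities. Every agent writes with positive probability. An *outcome* is $x=(\gamma,(a_j)_{j\in\gamma})$ with $\Gamma(\gamma)>0$, and $X$ is the set of outcomes. The *observation* $o_i(x)$ of agent $i$ is $x$ with its own symbol deleted.

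**Definition 1 (First-person semimeasure).** A function $N:X^*\to[0,1]$ is a *first-person semimeasure* for agent $i$ if $N(hx)$ depends on $x$ only through $o=o_i(x)$ and, writing this value as $N(h;o)$,

$$\sum_{o\text{ with gate }\gamma}N(h;o)\le\Gamma(\gamma)N(h)\qquad\text{for all }h,\gamma.$$

The agent's own symbol is thus never scored, although later predictions may depend on it.

On histories of bounded length, a lower-semicomputable first-person semimeasure is the limit of a computable increasing sequence of rational ones. To obtain it, take lower approximations and raise them minimally to satisfy Definition 1, working back from the longest histories.

**Definition 2 (Universality).** A lower-semicomputable first-person semimeasure $M_i$ is *universal* if, for every other one $N$ for the same agent, there is a function $c$ with $\log c(T)=o(T)$ and $N(h)\le c(|h|)M_i(h)$.

Comparison with uniform prediction gives $M_i(h)\ge\exp(-O(|h|+1))$.

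**The intervention mixture.** Take a standard effective listing of the lower-semicomputable subprobability rules $\nu_p(y\mid h,\gamma)$, where $y$ consists of the symbols written by the other agents. With $K$ denoting prefix complexity [14], put

$$M_i(h)=\sum_p2^{-K(p)}\prod_{t\le|h|}\Gamma(\gamma_t)\,\nu_p(y_t\mid h_{t-1},\gamma_t).\tag{1}$$

The factor $\nu_p$ is omitted when no other agent writes. The normalized summands form the intervention posterior of [17, 18].

**Lemma 1.** *The mixture (1) is universal.*

*Proof.* This is the allocation argument behind the online coding theorem [3]. Given $N$, average it with uniform prediction and divide out the gate probabilities. Call the result $N'$. Fix $T\ge2$, and choose $r=O(T)$ so that $N'\ge2^{2-r}$ on histories of length at most $T$.

Distribute $2^r$ tickets as the approximations $N'_s$ increase, so that history $h$ holds $\lfloor2^rN'_s(h)\rfloor$ of them. For each $\gamma$, different observations after $h$ receive disjoint subsets of the tickets at $h$, regardless of the agent's own symbol. The semimeasure inequality allows this without withdrawing a ticket. Each ticket defines a deterministic lower-semicomputable rule of complexity at most $r+O(\log T)$. Summing over tickets gives $M_i(h)\ge T^{-O(1)}N(h)$. □

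**Forecasts and missing mass.** For a positive vector $y$ indexed by observations, let $\langle y\rangle$ be obtained by rescaling its part with gate $\gamma$ to have total $\Gamma(\gamma)$, for each $\gamma$. The *forecast* and the *missing mass* of agent $i$ are

$$P_i(h)=\langle M_i(h;\cdot)\rangle,\qquad e_i(h)=1-\frac{\|M_i(h;\cdot)\|}{M_i(h)}.$$

## 3. Interaction Systems

**Definition 3 (Smooth response).** A *response* is a computable map $F_i$ from a history and a positive forecast to a distribution on $\Sigma$. It is *smooth* if there is a constant $\Lambda$ such that, for all $h$ and $v\in[0,1]$,

$$P'\ge(1-v)P\quad\Longrightarrow\quad F_i(h,P')\ge(1-\Lambda v)F_i(h,P).$$

Smooth responses are Lipschitz in the forecast: compare both $P$ and $P'$ with $\langle\min(P,P')\rangle$. Examples include imitation, which samples from the forecast of another agent's symbol, and softmax responses in a finite game. Any computable policy that ignores its forecast is also smooth.

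**Assumption 1.** Every agent $i$ has a universal $M_i$ and a smooth response $F_i$. The writers in a round draw their symbols independently from $\pi_i(\cdot\mid h)=F_i(h,P_i(h))$.

This defines a process that runs forever. We add stopping in Section 4.4.

**The true law.** For each $i$, the law of the next outcome factors as

$$Q(x\mid h)=\mu_i(o_i(x)\mid h)\,\alpha_i(x\mid h),\qquad \mu_i(o\mid h)=\Gamma(\gamma)\prod_{j\in\gamma\setminus\{i\}}\pi_j(a_j\mid h).$$

Here $\alpha_i(x\mid h)$ is $\pi_i(a_i\mid h)$ if $i$ writes and $1$ otherwise. Products along a history are written $Q(h)=\mu_i(h)\alpha_i(h)$. The *prediction error* is

$$d_i(h)=\|\mu_i(\cdot\mid h)-P_i(h)\|.$$

**Tables.** A *table* of depth $L$ is a tuple $m=(m_1,\dots,m_n)$ of positive first-person semimeasures on $X^{\le L}$. Using it in place of $(M_1,\dots,M_n)$ defines $e_i^m$, $\pi_i^m$, $\mu_i^m$, $\alpha_i^m$ and $Q^m$.

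Suppose that $m\le m'$, and that $e_i^m(h)\le v$ and $\|m_i'(h;\cdot)-m_i(h;\cdot)\|\le v\,m_i(h)$ for every $i$. Each forecast under $m'$ is then at least $1-O(v)$ times the forecast under $m$. Smoothness gives

$$\pi_i^{m'}(\cdot\mid h)\ge(1-O(v))\,\pi_i^m(\cdot\mid h).\tag{2}$$

The same inequality follows for $\mu_i$ and $Q$. In particular, all these one-step laws change by $O(v)$ in norm.

## 4. Mutual Prediction

### 4.1. Simulation and the cost of guessing

A program can enumerate increasing approximations to the agents' beliefs and simulate the interaction they produce. It does not know when to stop enumerating. If a mixture loses $R$ nats against the true law, mass of order $\exp(-R)$ can affect its behavior. Guessing the stopping point to this precision costs about $R$ nats. Plain simulation therefore only ties with the mixtures.

The agent's own actions break the tie, because they carry information about the stopping point. A simulator cannot simply apply Bayes' rule to them, since the later approximations may never appear. It can, however, pass weight forward to a later approximation. We do this through small bets, whose direction is extrapolated from approximations already seen.

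### 4.2. Competing with an increasing sequence of tables

Fix an integer $A\ge1$. We use three terms for tables of depth $L$.

- A table $m$ is *$\varepsilon$-complete* if $\mathbb E_{Q^m}\sum_{t<L}\sum_ie_i^m(h_t)<\varepsilon$.
- A history $h\in X^L$ is *costly* for $m$ if $m_i(h)<\exp(-L/\log L)\,\mu_i^m(h)$ for some $i$.
- A tuple $N$ of first-person semimeasures *beats* $m$ on $h$ if $N_i(h_t)\ge L^Am_i(h_t)$ for some $i$ and $t\le L$.

Let $L$ be large and set

$$\ell=2\lceil L^{1/200}\rceil,\quad D=\ell^{20},\quad w=\ell^{-17},\quad\xi=\ell^{-26},\quad\kappa=\ell^{-50},$$

$$\beta=DL^{A+20},\quad k=\lceil L/\log^3L\rceil,\quad G=\beta^{k+1},\quad\eta=\frac{L^{-30}}{G\beta|X|^L},\quad\varepsilon=\eta^3.$$

Throughout this subsection, $m^1\le\dots\le m^G$ are rational $\varepsilon$-complete tables, and $m^{G+1}:=m^G$. A superscript $g$ refers to the table $m^g$. Asymptotic estimates depend only on $n,\Sigma,\Gamma,\Lambda$ and $A$.

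We will construct $N^g$ from the first $g-1$ tables so that, for most $g$, costly histories on which it fails to beat $m^g$ are unlikely.

#### 4.2.1. Cells and phases

Divide $\{1,\dots,G\}$ into $\beta^j$ equal intervals, the *cells* of level $j$. Such a cell $I$ has *length* $|I|=\beta^{-j}$. Let $m^I$ be its first table, and let $\Delta^I$ be the first table after $I$ minus $m^I$. These increments add up when a cell is subdivided. A superscript $I$ refers to the table $m^I$.

The *simulation* draws $g$ uniformly and generates a history in phases $j=1,\dots,k+1$. At the start of phase $j$ it reveals the level-$j$ cell $I$ containing $g$. It then draws outcomes from $Q^I(\cdot\mid h)$. We write

$$\hat Q^I(h)=\hat\mu_i^I(h)\,\hat\alpha_i^I(h)$$

for the products of the one-step factors used so far, including those of earlier phases.

Phase $j\le k$ ends at the first history $h$ at which $|h|=L$ or

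$$m_i^I(h)\le L^{10}|I|\hat\mu_i^I(h)\quad\text{for some }i.\tag{3}$$

A phase may take no steps. Its histories include its first and last ones. In phase $k+1$ the cell is $\{g\}$, and the simulation runs to length $L$.

Call $(I,h)$ *reliable* if two conditions hold. First, $\hat Q^I(h)\ge\eta$. Second, at the initial history $h'$ of this phase and of every earlier phase, $Q^{g'}(h')\ge\hat Q(h')/2$ for all indices $g'$ in the cell of the preceding level. Once reliability fails, it fails from then on. A reliable pair has $Q^I(h)\ge\eta/2$, so for $|h|<L$ completeness gives

$$e_i^I(h)\le2\eta^2.\tag{4}$$

Through phase $k$, track the density of the increment:

$$u_i(I,h)=\frac{\Delta_i^I(h)}{|I|\hat\mu_i^I(h)}+\frac1\beta.$$

After a step from an unreliable pair, we instead set $u_i=1/\beta$ permanently.

The initial value, at level zero, is at most $2$. Revealing a subcell preserves its expectation. At a reliable pair, (4) gives

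$$\frac{\|\Delta_i^I(h;\cdot)\|}{|I|\hat\mu_i^I(h)}+\frac1\beta\le u_i(I,h)+2G\eta\le(1+L^{-20})\,u_i(I,h).\tag{5}$$

The left side bounds the expected value after one step. Thus $u_i$ is a supermartingale up to a factor $1+L^{-20}$ per step.

Let $\mathcal G$ be the event that every $u_i$ stays at most $L$, that $\hat Q(h_L)\ge8\eta$, and that $g$ is not the first index of its level-$k$ cell.

**Lemma 2 (The simulation is faithful).** *The event $\mathcal G$ has probability $1-O(1/L)$. On it, all visited pairs are reliable, $Q^g(h_L)\ge(1-O(L^{-8}))\hat Q(h_L)$, and throughout the first $k$ phases*

$$m_i^g(h)\le m_i^I(h)+L|I|\hat\mu_i^I(h).\tag{6}$$

*Proof.* The three conditions fail with probability $O(1/L)$, at most $8\eta|X|^L$, and $1/\beta$, respectively. The first estimate is the maximal inequality.

Consider a step on $\mathcal G$ from a reliable pair in a phase $j\le k$. Since (3) fails, $\Delta_i^I(h)\le L^{-9}m_i^I(h)$ for all $i$. By (2) and (4), every $g'\in I$ satisfies $Q^{g'}(\cdot\mid h)\ge(1-O(L^{-9}))Q^I(\cdot\mid h)$. The cells are nested, so multiplying these inequalities proves reliability by induction. It also proves the bound on $Q^g(h_L)$, since phase $k+1$ uses $Q^g$ itself. Finally, (6) follows from $u_i\le L$. □

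#### 4.2.2. The density is stable in most phases

Fix a phase $j\le k$. Let $J$ be the cell of level $j-1$, let $U_i$ be the value of $u_i$ just before its subcell is revealed, and put $z=|J|/D$.

For a subcell $I\subset J$ and a history $h$ of its phase with $(I,h)$ reliable, define

$$\operatorname{err}(I,h)=\sum_i\frac1{U_i}\left(|u_i(I,h)-U_i|+\left\|\frac{\Delta_i^I(h;\cdot)}{|I|\hat\mu_i^I(h)}-\Big(U_i-\frac1\beta\Big)\mu_i^I(\cdot\mid h)\right\|\right).$$

The norm term is omitted at the last history of the phase. For all other pairs, $\operatorname{err}=0$.

A reliable pair is *$\lambda$-sound* if all $U_i\le L$ and

$$\hat Q^I(h)\ge\lambda\max\Big\{2\eta,\ \frac1{wz}\sum_{I'\subset J}|I'|\,\hat Q^{I'}(h)\operatorname{err}(I',h)\Big\}.\tag{7}$$

The sum ranges over level-$j$ cells. *Sound* means $1$-sound. A phase is *faulty* if one of its first $\ell$ histories is not $4$-sound.

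**Lemma 3.** *The expected number of faulty phases is at most $L^{0.7}$.*

*Proof.* Let $Z_{ij}$ be the value of $u_i$ at the end of phase $j$, divided by $U_i$. Then $\mathbb EZ_{ij}\le1+O(L^{-19})$ and $\sum_j\log Z_{ij}\ge-\log(2\beta)$. The inequality $(\sqrt y-1)^2\le y-1-\log y$ gives $\sum_j\mathbb E(\sqrt{Z_{ij}}-1)^2=O(\log L)$. By Cauchy–Schwarz,

$$\sum_j\mathbb E|Z_{ij}-1|=O(\sqrt{L\log L}).\tag{8}$$

Let $u^{(t)}$ be the value of $u_i$ after $t$ steps of the phase, or at its end if that comes first. The supermartingale property bounds $\mathbb E(1-u^{(t)}/U_i)^+$ by $\mathbb E|Z_{ij}-1|+O(L^{-19})$. It also bounds $\mathbb E[u^{(t)}/U_i]$ by $1+O(L^{-19})$. Hence

$$\mathbb E|u^{(t)}/U_i-1|\le2\,\mathbb E|Z_{ij}-1|+O(L^{-19}).$$

In the norm term of $\operatorname{err}$, observations of positive probability contribute the conditional expectation of $|u^{(t+1)}-U_i|$. By (5), the others contribute at most $2G\eta$ plus the conditional expectation of $u^{(t)}-u^{(t+1)}$. So by (8), the expected sum of $\operatorname{err}$ over the first $\ell$ histories of all phases is $O(\ell\sqrt{L\log L})$.

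Now sum $|I|\hat Q^I(h)$ over those pairs that violate the second inequality in (7) with $\lambda=4$. The result is at most $4D/w=4\ell^{37}$ times this expected sum, hence $O(L^{0.69}\sqrt{\log L})$. The other requirements of $4$-soundness hold on $\mathcal G$, whose complement contributes $O(k/L)$. □

#### 4.2.3. Extrapolating the next table

Call $I$ *interior* if its translates $I^-$ and $I^+$, by length $z$ to the left and right, lie in $J$. These are cells because $D$ divides $\beta$. Define

$$b_i=m_i^I(h;\cdot)-m_i^{I^-}(h;\cdot),\qquad v(h)=L^{-9}+\sum_i\frac{\|b_i\|}{m_i^I(h)},$$

and let $\tilde\pi_i=F_i(h,\langle m_i^I(h;\cdot)+b_i\rangle)$ be the extrapolated action law.

A history $h$ of the phase is *open* for $I$ if:

- all earlier histories of the phase are open;
- $|h|<L$, and the phase has taken fewer than $\ell$ steps;
- $m_i^I(h)>4L^{10}|I|\hat\mu_i^I(h)$ for all $i$;
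- $v(h)+\sum v(h')/Q^I(x\mid h')\le w$, the sum being over the steps $(h',x)$ of the phase so far.

Openness and $\tilde\pi_i$ use no table later than $m^I$. An open history is *clean* if it and all earlier histories of the phase are sound.

**Lemma 4 (Extrapolation).** *Let $h$ be clean for $I$, and let $I'$ be any cell from $I^-$ to $I^+$.*

*(a) The phase of $I'$ continues beyond $h$. The factors $\hat\mu_i^{I'}(h)$ and $\hat\alpha_i^{I'}(h)$ are $1+O(w)$ times those of $I$.*

*(b) The one-step laws of $I'$ and $I$ at $h$ differ by $O(v(h))$, and $\mu_i^{I^+}(\cdot\mid h)\ge(1-O(v(h)))\mu_i^I(\cdot\mid h)$.*

*(c) $\|\pi_i^{I^+}(\cdot\mid h)-\tilde\pi_i\|=O(w^2)$ and $\|b_i\|\le2Lz\hat\mu_i^I(h)$.*

*Proof.* Use induction along the phase. By (b), each earlier step changes the likelihood ratios by a factor $1+O(v(h')/Q^I(x\mid h'))$. Openness then gives the ratios in (a), and soundness makes $(I',h)$ reliable. Moreover,

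$$m_i^{I'}(h)\ge\|m_i^{I^-}(h;\cdot)\|\ge(1-2\eta^2-w)\,m_i^I(h),$$

so (3) fails for $I'$. This proves (a).

Write $\hat\mu=\hat\mu_i^I(h)$ and $b_i^+=m_i^{I^+}(h;\cdot)-m_i^I(h;\cdot)$. Each vector $b\in\{b_i,b_i^+\}$ is a sum of increments $\Delta_i^{I'}(h;\cdot)$ over cells of total length $z$. Summing over those cells, (7) and (a) give

$$\Big\|b-\Big(U_i-\frac1\beta\Big)\sum_{I'}|I'|\,\hat\mu_i^{I'}(h)\,\mu_i^{I'}(\cdot\mid h)\Big\|\le2wU_iz\hat\mu.\tag{9}$$

Both vectors therefore have norm $z\hat\mu\,(U_i-1/\beta+O(wU_i))$. This gives the bound on $\|b_i\|$.

Openness implies $z\hat\mu/\beta\le L^{-10}m_i^I(h)$. Consequently $U_iz\hat\mu\le2v(h)m_i^I(h)$ and $\|b_i^+\|\le3v(h)m_i^I(h)$. Now (b) follows from (2) and (4), with constants that do not depend on the step.

Substituting (a) and (b) into (9), both $b_i$ and $b_i^+$ are within $O(wU_iz\hat\mu)$ of $(U_i-1/\beta)z\hat\mu\,\mu_i^I(\cdot\mid h)$. Hence $\|b_i^+-b_i\|=O(w^2)m_i^I(h)$. Normalizing and applying the Lipschitz map $F_i$ proves (c). □

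#### 4.2.4. Betting on one's own action

Agent $i$ is *triggered* for $I$ at the first open history $h$ of the phase with $\|\tilde\pi_i-\pi_i^I(\cdot\mid h)\|\ge\xi$, if there is one. The trigger is *clean* if $h$ is clean. Put $S=\{a:\tilde\pi_i(a)>\pi_i^I(a\mid h)\}$. If $i$ writes $a_i$ in the round following its trigger, its *stake* is

$$f_i^I=\tfrac12+\tfrac12\big(\mathbf 1\{a_i\in S\}-\pi_i^I(S\mid h)\big).$$

In every other case $f_i^I=\frac12$. The stake is known at $\tau^I$, the first history of the phase that is not open.

We define two randomized predictors of agent $i$'s observations. Each gives up after phase $k$, or when it needs a table outside $m^1,\dots,m^{g-1}$.

- The *plain predictor* chooses a uniform subcell $I$ at the start of each phase. It predicts with $\mu_i^I$ until that phase ends.
- The *betting predictor* does the same, with one change. If it chose an interior cell $I$, then on reaching $\tau^I$ it moves to $I^+$ with probability $\kappa f_i^I$. It then follows the predictions and phase boundary of $I^+$, and makes no further move in this phase. It gives up if the phase of $I^+$ ended strictly earlier.

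Let $N_i^g(h)$ be the average of their expected likelihoods on $h$, a predictor that has given up assigning probability zero to further observations. This is a first-person semimeasure, because the agent's symbol affects only later predictions. It increases with $g$.

To make $N^g$ computable, carry out threshold tests and the choice of $S$ with fixed rational approximations, accurate to one percent of the relevant threshold. All estimates have room for this.

For every level $j\le k$, the plain predictor gives

$$N_i^g(h)\ge\tfrac12\sum_{I'}|I'|\,\hat\mu_i^{I'}(h),\tag{10}$$

where $I'$ ranges over the level-$j$ cells that begin before $g$ and whose phase $j$ contains $h$.

For the cell $I$ used by the simulation in phase $j$, define the net receipt

$$Y_{ij}=f_i^{I^-}\min\left\{2,\frac{\hat\mu_i^{I^-}(\tau^{I^-})}{\hat\mu_i^I(\tau^{I^-})}\right\}-f_i^I.$$

The first term is included only if $I^-$ is an interior subcell of $J$ and $\tau^{I^-}$ occurs by the end of the phase of $I$. The second is included only if $I$ is interior. Thus $|Y_{ij}|\le2$.

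Let $p_{ij}$ be the probability of a clean trigger of $i$ in phase $j$, and $\varphi_j$ the probability that the phase is faulty. Both are conditional on $J$ and the initial history of the phase.

**Lemma 5 (Bets have positive value).** *On $\mathcal G$, at every history $h$ of a phase $j\le k$,*

$$N_i^g(h)\ge\tfrac14|I|\hat\mu_i^I(h)\prod_{j'<j}(1+\kappa Y_{ij'}).\tag{11}$$

*For a constant $c>0$, the conditional expectation of $Y_{ij}$ is at least $c\xi p_{ij}-4\varphi_j$.*

*Proof.* At the start of a phase, the betting predictor divides its weight equally among the subcells. Cell $I$ then sends a fraction $\kappa f_i^I$ to $I^+$ and receives a fraction $\kappa f_i^{I^-}$ from $I^-$. So a completed phase multiplies its weight, relative to the plain predictor, by at least $1+\kappa Y_{ij}$. The current phase retains at least a fraction $1-\kappa$. On $\mathcal G$, all tables needed precede $m^g$. This proves (11).

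For the expectation, pair the payment made by each interior $I$ with the receipt at $I^+$. The payment $f_i^I$ has mean exactly $\frac12$ under $Q^I$. Let $H$ be the law, from the start of the phase, with one-step probabilities

$$\mu_i^I(o_i(x)\mid h)\,\alpha_i^{I^+}(x\mid h).$$

Write $p^I$ and $\varphi^I$ for the probabilities of a clean trigger and a faulty phase given $I$. At an open history whose predecessors are sound, the ratio of $H$ to the law of $I$ is $1+O(w)$, by Lemma 4(b). Thus $H$ reaches an unsound open history with probability at most $2\varphi^I$.

Outside that event, Lemma 4 shows that the phase of $I^+$ lasts until $\tau^I$, and that $\hat\mu_i^I(\tau^I)\le2\hat\mu_i^{I^+}(\tau^I)$. The likelihood ratio in the receipt then converts the law of $I^+$ into $H$. So the expected receipt is at least $\mathbb E_Hf_i^I-2\varphi^I$.

At a clean trigger, Lemma 4(c) and $w^2=o(\xi)$ give $\pi_i^{I^+}(S\mid h)-\pi_i^I(S\mid h)\ge\xi/3$. Agent $i$ writes with a fixed positive probability, so $\mathbb E_Hf_i^I\ge\frac12+c\xi p^I-2\varphi^I$. Subtract the payment and average over $I$. □

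#### 4.2.5. Short phases force triggers

Let $E_j$ be the following event. At some history $h$ of phase $j$, some translate $I'\subset J$ of $I$ by a multiple of $z$ has a clean trigger and satisfies $\hat Q^{I'}(h)\ge\hat Q^I(h)/2$. Each cell has $D$ such translates. Summing over trigger histories gives

$$\Pr(E_j\mid\text{start of phase }j)\le2D\sum_ip_{ij}.\tag{12}$$

**Lemma 6.** *Suppose that $\mathcal G$ holds and $N^g$ does not beat $m^g$. Then $E_j$ holds for every phase $j\le k$ with the following properties: it is not faulty; it ends before length $L$; it takes fewer than $\ell$ steps; its cell lies in the right half of $J$; and its steps satisfy*

$$\sum1/Q^I(x\mid h)\le\ell^{3/2}.\tag{13}$$

*Proof.* Suppose $E_j$ fails. Let $h^0,h^1,\dots$ be the histories of the phase. List the translates up to $I$ from left to right as $I(0),\dots,I(r)=I$, so that $r\ge D/2$. Put $s_t=tD/(4\ell)$. We prove two claims by induction on $t$.

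- The phase does not end at $h^t$.
- For $s_{t+1}\le s<r$, the history $h^t$ is clean for $I(s)$, with $v(h^t)=O(\ell/D)$ and no trigger.

The first claim will contradict the assumed length of the phase.

Assume both claims before $t$. At each earlier step, Lemma 4(c) and the absence of triggers show that consecutive translates from $I(s_t)$ to $I$ have action laws within $2\xi$. All of these laws are thus within $2D\xi=2\ell^{-6}$ of those of $I$. Apply (13), and use Lemma 4(a,b) for the cells in between. Every cell from $I(s_t)$ to $I$ then has $h^t$ in its phase, is reliable there, and has likelihood factors $1+o(1)$ times those of $I$. For $t=0$ this is immediate.

Fix $i$ and write $\hat\mu=\hat\mu_i^I(h^t)$. These cells have total length at least $|J|/4$, so (10) gives $N_i^g(h^t)\ge|J|\hat\mu/9$. Since $m^g$ is not beaten, (6) and $|J|=DL^{A+20}|I|$ imply

$$m_i^I(h^t)\ge L^{20}|I|\hat\mu.\tag{14}$$

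This holds for every $i$, which proves the first claim.

Next use soundness of $(I,h^t)$ and the first term of $\operatorname{err}$. For $s_t\le s<r$ they give

$$m_i^{I(s+1)}(h^t)-m_i^{I(s)}(h^t)=z\hat\mu\,(U_i-1/\beta+o(U_i)).\tag{15}$$

Put $V=|J|\hat\mu U_i$, and let $s_{t+1}\le s<r$. Sum (15) to the right of $s$, and separately over the $D/(4\ell)$ increments to its left. This gives

$$m_i^{I(s)}(h^t)\ge\max\left\{m_i^I(h^t)-2V,\ \frac{V/2-|I|\hat\mu}{4\ell}\right\}\ge\frac{m_i^I(h^t)+V}{50\ell}.\tag{16}$$

For the last inequality, use the first entry if $V\le m_i^I(h^t)/4$. Otherwise use the second entry and (14).

By (14) and (16), $I(s)$ satisfies the mass requirement for openness. By (4), (15) and (16), it has $v(h^t)=O(\ell/D)$. By (13), the sum in the definition of openness is $O(\ell^{5/2}/D)=o(w)$. So $h^t$ is open for $I(s)$. It is also sound, because $(I,h^t)$ is $4$-sound and $\hat Q^{I(s)}(h^t)\ge\hat Q^I(h^t)/2$. A trigger there would imply $E_j$. This proves the second claim. □

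#### 4.2.6. The finite guarantee

**Proposition 7.** *Fix $A$ and $\theta>0$. For all sufficiently large $L$ and every increasing sequence of $G$ rational $\varepsilon$-complete tables, some $g\le G$ satisfies*

$$Q^g\big(h\text{ is costly for }m^g\text{ and }N^g\text{ does not beat }m^g\text{ on }h\big)<\theta.\tag{17}$$

*Proof.* By Lemma 2, it suffices to show that this event has probability $o(1)$ in the simulation. With probability $1-o(1)$, all the following hold.

1. The event $\mathcal G$ occurs, and $\mu_i^g(h_L)\le L\hat\mu_i(h_L)$ for all $i$. The ratio $\mu_i^g/\hat\mu_i$ has mean at most one.
2. Both $\sum_j\varphi_j$ and the number of faulty phases are at most $L^{0.71}$, by Lemma 3.
3. At least $0.4k$ of the first $k$ phases use a cell in the right half of its parent.
4. Only $o(k)$ of these phases violate (13) within their first $\ell$ steps. Each term $1/Q^I(x\mid h)$ has conditional mean at most $|X|$.
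5. Partial sums over $j$ of $Y_{ij}$, of $\mathbf 1\{E_j\}$, and of the clean-trigger indicators stay within $L^{0.6}$ of the sums of their conditional means. This is Doob's inequality for bounded increments.

Assume these facts, and suppose the history is costly and $m^g$ is not beaten.

If length $L$ is reached in one of the first $k$ phases, (10) gives $N_i^g(h_L)\ge\beta^{-k}\mu_i^g(h_L)/(2L)$ for every $i$. Since $k\log\beta=O(L/\log^2L)$, this beats $m^g$. So all $k$ phases end before length $L$.

At most $L/\ell=o(k)$ phases take $\ell$ or more steps. By Lemma 6, $E_j$ therefore holds in at least $k/4$ phases. By (12) and fact 5, some agent $i$ has at least $k/(10nD)$ clean triggers.

Let the last of them occur at $h$, in phase $j$. Since $\xi/D=\Theta(L^{-0.23})$, Lemma 5 and facts 2 and 5 give

$$\sum_{j'<j}Y_{ij'}\ge\frac{c\xi k}{11nD}-4L^{0.71}-L^{0.6}\ge L^{0.76}.$$

Use $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$, and $\kappa=\Theta(L^{-1/4})$. The logarithm of the product in (11) is then at least $\kappa L^{0.76}-4\kappa^2L\ge\sqrt L$.

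On the other hand, the trigger and the Lipschitz property give $\xi=O(\|b_i\|/m_i^I(h))$. Lemma 4(c) and (6) now yield $m_i^g(h)\le L^{O(1)}|I|\hat\mu_i^I(h)$. Hence $N_i^g(h)\ge L^Am_i^g(h)$, a contradiction. □

### 4.3. From finite tables to infinite interaction

Fix $A$ and a rational $\theta>0$, and take $L$ and $\varepsilon$ as above. Divide time into *windows* of length $L$. For a window beginning after $h^*$, define integers $c_i\ge0$ by $2^{-c_i-1}<M_i(h^*)\le2^{-c_i}$. The window's table is

$$m_i(h)=2^{c_i}M_i(h^*h).$$

With the responses shifted by $h^*$, its law $Q^m$ is the true conditional law of the window.

**Lemma 8 (A competitor for each window).** *From $h^*$ and guesses for $c_1,\dots,c_n$, one can uniformly enumerate from below a tuple $N$ of first-person semimeasures on $X^{\le L}$. If the guesses are correct and $m$ is $\varepsilon$-complete, the conditional probability that the window is costly and $N$ does not beat $m$ is at most $\theta$.*

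*Proof.* Enumerate increasing rational approximations to $m$, discarding those that are not tables. Maintain a list, initially empty. When it has $g-1$ entries, output $N^g$ and search for an approximation, at or beyond the last entry, with two properties: it is $\varepsilon$-complete, and its probability in (17) exceeds $\theta$. Append the first one found.

Both properties are semidecidable, since they are expressed by strict inequalities between computable reals. By Proposition 7, the list never reaches $G$ entries. So some search runs forever. Let $N$ be the final output.

Suppose that the guesses are correct and $m$ has both properties against $N$. By continuity, so do all sufficiently late approximations. The search would then succeed, a contradiction. □

Call a window *beaten* if this competitor, with correct guesses, beats its table on the realized history.

**Lemma 9 (Few windows are beaten).** *On every infinite history, at most $C_0W/A+o(W)$ of the first $W$ windows are beaten. The constant $C_0$ does not depend on $A$, $\theta$ or $L$.*

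*Proof.* Fix $i$, and consider a predictor that guesses $n+2$ nonnegative integers before each window. It gives the integer $r$ weight $1/((r+1)(r+2))$. The guesses specify the increments of $c_1,\dots,c_n$ since the previous window (starting from zero), a time $t\le L$, and a difference $c'-c_i$.

For the first $t$ steps it uses $N_i$, with the value at the empty history raised to one. For later $h$ it uses

$$N_i(h_t)\,2^{c'}M_i(h^*h).$$

It enumerates the last factor only while the approximation to $2^{c'}M_i(h^*h_t)$ is at most one. Multiplying across windows and averaging over the guesses gives a lower-semicomputable first-person semimeasure.

On the realized history, choose the correct $c_1,\dots,c_n$. Let $t$ be a time at which $N_i(h_t)\ge L^Am_i(h_t)$ if there is one, and $t=0$ otherwise. Choose $c'$ with $2^{-c'-1}<M_i(h^*h_t)\le2^{-c'}$. If $B_i$ of the first $W$ windows are beaten through agent $i$, the resulting likelihood is at least

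$$4^{-W}L^{AB_i}M_i(h_{WL}).$$

The guessed integers sum to $O(WL)$. By concavity of the logarithm, their joint weight is at least $L^{-O(W)}$, with a constant independent of $A,\theta,L$. Universality now gives $AB_i\log L\le O(W\log L)+o(W)$. Sum over $i$. □

**Theorem 10 (Missing mass controls prediction error).** *Under Assumption 1, for every $\delta>0$ there is a constant $C_\delta$ such that, almost surely,*

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_i\big(d_i(h_t)^2-C_\delta\,e_i(h_t)\big)\le\delta.\tag{18}$$

*In particular, on almost every run with $\frac1T\sum_{t<T}\sum_ie_i(h_t)\to0$, we have $\frac1T\sum_{t<T}\sum_id_i(h_t)\to0$.*

*Proof.* Choose $\theta$ and $A$ with $16n\theta+4nC_0/A\le\delta$. Take $L$ large enough for Proposition 7, and so that $1/\log L\le\theta$ and $n\exp(-\theta L/2)\le\theta$.

We have $M_i(h;\cdot)/M_i(h)\le P_i(h)$, and $\sum_o\sqrt{\mu_i(o\mid h)P_i(h)(o)}\le1-d_i(h)^2/8$. Within a window, therefore,

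$$\sqrt{m_i(h)/\mu_i^m(h)}\ \exp\Big(\tfrac18\sum d_i^2\Big)$$

is a nonnegative supermartingale starting at most at one. The sum runs over the steps taken so far. By Markov's inequality, the conditional probability that some agent has $\sum d_i^2\ge8\theta L$ while the window is not costly is at most $\theta$.

Sort the first $W$ windows into four classes, each excluding the earlier ones.

1. *The table is not $\varepsilon$-complete.* The conditional expectation of the window's total missing mass is then at least $\varepsilon$. By the strong law for bounded martingale differences, there are almost surely at most $\varepsilon^{-1}\sum_{t<WL}\sum_ie_i(h_t)+o(W)$ such windows.
2. *The window is beaten.* By Lemma 9, there are at most $C_0W/A+o(W)$ of these.
3. *Some agent has $\sum d_i^2\ge8\theta L$.* By Lemma 8 and the estimate above, this class has conditional probability at most $2\theta$. Almost surely it contains at most $2\theta W+o(W)$ windows.
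4. *All others.* Each has total squared error at most $8n\theta L$.

Every window has total squared error at most $4nL$. Adding the four contributions proves (18) with $C_\delta=4nL/\varepsilon$. For the last assertion, let $\delta\to0$ along a sequence and apply Cauchy–Schwarz. □

For unnormalized predictions the condition is also necessary. Indeed,

$$e_i(h)\le\big\|\mu_i(\cdot\mid h)-M_i(h;\cdot)/M_i(h)\big\|\le d_i(h)+e_i(h).$$

So, almost surely, all the mixtures converge to the truth on average *if and only if* their average missing mass vanishes.

### 4.4. Imitators and games

Let $n=2$, and let the gate choose agent 1 alone with rational probability $\rho\in(0,1)$ and agent 2 alone otherwise. Each agent uses a mixture (1), possibly on its own universal machine. As in [17], the writer samples from its posterior predictive for the other's symbol, and the interaction stops if the sample falls in the missing mass. Let $\pi_i$ be agent $i$'s action law given that it produces a symbol. Then $\pi_2$ is the law of the counterfactual action with which agent 1 is compared, and conversely.

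**Corollary 11 (Mutual imitation).** *In this system, almost surely, either the interaction stops or*

$$\frac1T\sum_{t<T}\|\pi_1(\cdot\mid h_t)-\pi_2(\cdot\mid h_t)\|\longrightarrow0.$$

*With positive probability it never stops.*

*Proof.* Run the normalized process of Assumption 1 with imitation as the response. Mark each round with the writer's stopping probability, and stop at the first mark. The conditional probability of a mark after $h$ is

$$\frac{\rho}{1-\rho}\,e_1(h)+\frac{1-\rho}{\rho}\,e_2(h).$$

By Lévy's conditional Borel–Cantelli lemma, $\sum_t(e_1(h_t)+e_2(h_t))$ is finite on almost every unmarked run. Since $d_1=(1-\rho)\|\pi_1-\pi_2\|$, Theorem 10 applies.

For the second assertion, fix a symbol $a$, and consider histories in which every symbol is $a$ and the gates are random. The rule that always predicts $a$ has positive prior weight. So each agent's total log loss on the rounds in which it listens is bounded. The gate is independent of the past, so the corresponding total over the rounds in which it writes has finite expectation. This is the transfer argument of [17]. For almost every gate sequence, the probability of writing $a$ forever is therefore positive. □

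Now let all $n$ agents write in every round. Fix computable payoffs $r_i:\Sigma^n\to\mathbb R$ and a rational $\lambda>0$, and use the responses

$$F_i(P)(a)\propto\exp\Big(\lambda\sum_oP(o)\,r_i(a,o)\Big).$$

A *logit equilibrium* [16] is a mixed profile $\sigma$ with $\sigma_i=F_i(\sigma_{-i})$ for every $i$. Such a profile is a $(\log|\Sigma|)/\lambda$-Nash equilibrium.

**Corollary 12 (Finite games).** *Let these agents have universal beliefs. On almost every run with vanishing average missing mass, the average distance of $(\pi_i(\cdot\mid h_t))_i$ from the set of logit equilibria tends to zero. If the beliefs are mixtures (1), such runs have positive probability.*

*Proof.* We have $\|\pi_i-F_i(\pi_{-i})\|=O(d_i)$. By compactness, a profile with small residuals is near the set of logit equilibria. Theorem 10 gives the first assertion.

For the second, an equilibrium exists by Brouwer's theorem. A search therefore computes rational profiles $\sigma^t$ with residuals below $2^{-t}$. Let $R$ be the law of independent play from these profiles. The rule predicting $\sigma_{-i}^t$ in round $t$ occurs in (1), so dominance and the chain rule give

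$$\sum_t\mathbb E_R\Big[D_{\rm KL}\big(\sigma_{-i}^t\,\|\,P_i(h_t)\big)-\log(1-e_i(h_t))\Big]<\infty.$$

Thus missing mass is summable $R$-almost surely. Softmax probabilities are bounded below, so

$$D_{\rm KL}(\sigma_i^t\,\|\,\pi_i(\cdot\mid h_t))=O\big(4^{-t}+\|\sigma_{-i}^t-P_i(h_t)\|^2\big).$$

Pinsker's inequality now gives $D_{\rm KL}(R\|Q)<\infty$. Hence $R\ll Q$, and summable missing mass has positive $Q$-probability. □

## 5. Discussion

**Unscored actions remain informative.** The intervention rule prevents a hypothesis from gaining weight by predicting the agent's action. A hypothesis may still use that action to predict later observations. In Lemma 5, the agent's symbol indicates which approximation of the beliefs is in force, and hence how the others will behave. A predictor that had to pay for its own symbols would not get this information free.

**Why missing mass enters.** Mass that has reached a history but has not yet been assigned a continuation may be released at any later stage of the enumeration. When there is little of it, changes in behavior must be paid for by mass arriving at the start of the window, and the supply of that mass is bounded. Inequality (5) expresses this fact.

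**Limits of the result.** The conclusion concerns time averages. It gives no rate and no finite bound on cumulative divergence, so it does not subsume the bound of [17] for computable worlds. Responses use one-step forecasts, which excludes planning with the mixture over longer horizons. Smoothness excludes exact maximization. Tokens have length one, and hypotheses see past gate values; rules that read only the bare symbol stream are not covered.

We have not shown that average missing mass vanishes almost surely, or that the probability of an infinite run is large. Whether two imitators that normalize instead of stopping can disagree at a positive rate remains open. Theorem 10 shows that they could do so only with a nonvanishing average of missing mass.

## 6. Related work

**Universal imitation.** The intervention posterior is due to Ortega and Braun [18]. The gate, the stop convention and the counterfactual target used here come from [17]. Its guarantee assumes a primitive computable world. Cohen, Hutter and Nanda [4] also study general online imitation, assuming that the demonstrator lies in the model class.

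**Grains of truth and reflective oracles.** Kalai and Lehrer [11] obtain convergence from an absolute-continuity assumption, and Foster and Young [6] give an impossibility theorem for exact optimizers. Reflective oracles [5] provide classes that contain the Bayesian agents built on them [13, 20], and Kusum [12] develops Solomonoff induction in that setting. The results of [13, 20] cover far-sighted agents, but they enlarge the hypothesis class. Theorem 10 keeps lower-semicomputable beliefs of the kind used by AIXI [9]. For ordinary universal beliefs that also score the agent's own actions, Wyeth and Hutter [19] give positive and negative results under adversarially chosen actions.

**Learning in games.** Smooth fictitious play can fail to converge in general games [2]. Convergence can be obtained from purpose-built procedures, including hypothesis testing [7] and a shared calibrated forecast [10]. In Corollary 12 each player instead updates its own universal prior, chosen without reference to the game, and convergence is conditional on the missing mass.

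**Online semimeasures.** First-person semimeasures are a form of the online semimeasures of Chernov, Shen, Vereshchagin and Vovk [3]. Bauwens [1] shows that a lower-semicomputable joint semimeasure need not factor into online ones without exponential loss. That obstruction is the reason we avoid direct Bayesian conditioning on the agent's own actions. Martin, Everitt and Hutter [15] interpret missing mass as an agent's estimate of its own death.

**Proof techniques.** Supplying a normalizing constant as advice, and competing against a monotone enumeration, are standard in algorithmic information theory [1, 14]. Lemma 3 is an instance of the familiar principle that a martingale with a limited fluctuation budget is nearly constant at most scales. Transfers between successive forecasts were suggested by Hanson's market scoring rules [8].

## 7. Conclusion

Universal agents can learn to predict one another without a grain of truth being assumed. For smooth one-step responses and an independent gate, it suffices that the average missing mass of their mixtures vanishes. When missing mass stops the interaction, this condition holds on almost every infinite run. In the one-symbol protocol with visible past authorship, two universal imitators that keep talking therefore almost surely come to agree on average.
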